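\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Center cones and the behavior at infinity of quasi-affine control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: }Consider $\dot{x}=A(v)x+B(v)u$, where the control $v$ ranges in a compact set $V$ and the control $u$ in a compact convex neighborhood of the origin. We show that the closure of the reachable set from the origin contains a closed union of subspaces of one fixed dimension and lies within bounded distance of this union. Neither accessibility nor hyperbolicity is assumed, and a necessary and sufficient condition for complete controllability follows. Furthermore, every bilinear system $\dot{x}=A(v)x$, $v\in V$, has a center-unstable, a center-stable, and a center cone, which take the place of the spectral subspaces of a matrix. If the linear systems obtained by fixing $v(\cdot)$ are uniformly controllable, these cones determine the reachable set, the controllable set, and the unique control set with nonvoid interior up to a bounded error, and they give the exact boundaries at infinity on the Poincar\'{e} sphere. If $A(V)$ is convex, the center cone does the same for the chain control set, for arbitrary $B$.

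\textbf{Key words. }quasi-affine control system, switched linear system, control set, bounded controls, Poincar\'{e} sphere

\textbf{AMS subject classification.} 93B05, 93B03, 34H05, 34D09

\section{Introduction}

This paper describes the unbounded parts of the reachable sets and control sets of systems
\begin{equation}
\dot{x}(t)=A(v(t))x(t)+B(v(t))u(t),\quad u(t)\in U,\ v(t)\in V. \label{sys}
\end{equation}
Throughout, $U\subset\R^{m}$ is a compact convex neighborhood of the origin, $V\subset\R^{p}$ is nonvoid and compact, and $A:V\to\R^{d\times d}$ and $B:V\to\R^{d\times m}$ are continuous. Both $u$ and $v$ are controls. They are taken from the sets $\mathcal{U}$ and $\mathcal{V}$ of measurable functions on $\R$ with values in $U$ and $V$. If $A$ is affine and $V$ is a convex neighborhood of $0$, these are the quasi-affine systems of Colonius, Santana, and Setti \cite{CSS}. We keep this name in the general case, which also covers switched linear systems with bounded inputs. The homogeneous part is
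\begin{equation}
\dot{x}(t)=A(v(t))x(t),\quad v\in\mathcal{V}, \label{hom}
\end{equation}
and we refer to it as a bilinear system.

For a controllable autonomous linear system the picture is classical; cf. Sontag \cite[Corollary 3.6.7]{Son98}. The reachable set $\bR(0)$, the controllable set $\bC(0)$, and the control set $D$ around the origin are sums of a bounded set and the center-unstable, the center-stable, and the center subspace, resp. In \cite[Theorems 4.3, 4.6, and 5.3]{CSS} this is extended to periodic linear systems, hence to (\ref{sys}) with one fixed periodic $v$, and the corresponding subsets of the equator of the Poincar\'{e} sphere are identified.

Much less is known when $v$ is a control. Assuming local accessibility, and controllability and hyperbolicity for every periodic $v$, \cite[Theorem 7.2]{CSS} obtains a unique control set with nonvoid interior, but says nothing about its shape at infinity. For accessible affine systems, Colonius, Santana, and Setti \cite[Theorems 4.8 and 6.3]{CSS23} prove boundedness in the uniformly hyperbolic case. In the nonhyperbolic case they show that the boundary at infinity of a control set meets a chain control set of the projectivized homogeneous part. Colonius and Santana \cite{CS} describe chain recurrence in the compactified state space by Selgrade bundles. However, the boundary at infinity of $D$ is in general given neither by the Selgrade bundles (Example \ref{ExOsc}) nor by the center Floquet spaces of the periodic controls (Example \ref{ExDiag}).

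We determine the objects which replace the spectral subspaces. Every system (\ref{hom}) has a smallest closed cone $Z^{+}$ that attracts all solutions at a uniform exponential rate, and a smallest such cone $Z^{-}$ for reversed time. They are unions of compact families of subspaces of fixed dimensions $k^{+}$ and $k^{-}$, and each subspace of the first family is transversal to each subspace of the second. Hence the \emph{center cone} $Z^{0}=Z^{+}\cap Z^{-}$ is a union of subspaces of dimension $k^{0}=k^{+}+k^{-}-d$. Suppose that the linear systems obtained by fixing $v\in\mathcal{V}$ are uniformly controllable. Then Theorem \ref{ThmD} states that, for some ball $\bB(M)$,
\begin{gather*}
Z^{+}\subset\bR(0)\subset Z^{+}+\bB(M),\qquad Z^{-}\subset\bC(0)\subset Z^{-}+\bB(M),\\
Z^{0}\subset D\subset Z^{0}+\bB(M).
\end{gather*}
Moreover, $D$ is bounded if and only if $k^{0}=0$, which is equivalent to uniform hyperbolicity, and $D=\R^{d}$ if and only if $k^{0}=d$. No Lie algebra rank condition, exponential separation, or genericity of (\ref{hom}) is required, so the result also holds at bifurcation values of the control range.

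Two results need no controllability assumption. First, $\overline{\bR(0)}$ and $\overline{\bC(0)}$ always have the structure above, with cones that may now depend on $B$ (Theorem \ref{ThmR}). This gives a necessary and sufficient condition for complete controllability of (\ref{sys}) (Theorem \ref{ThmTest}). It is a counterpart of the criteria of Brammer \cite{Bram} and of Schmitendorf and Barmish \cite{SB} for a single linear system; cf. also Johnson and Nerurkar \cite{JN} for recurrent coefficients and Jurdjevic and Sallet \cite{JS} for sufficient conditions for affine systems. The condition is exact, but it is not a finite algorithm. Second, if $A(V)$ is convex, the chain control set in $\R^{d}$ contains $Z^{0}$ and lies within bounded distance of it (Theorem \ref{ThmE}). For autonomous linear systems this follows from Colonius, Santana, and Viscovini \cite{CSV}.

The method is as follows. For fixed $v$ and fixed time the reachable set is convex. We choose controls $v$ for which these sets become large in as many independent directions as possible. By maximality, no continuation of such a control can produce a further large direction, and this yields bounds which are uniform over all controls. The argument is a quantitative version of the maximal dimension argument used for switched linear systems with unconstrained inputs by Sun, Ge, and Lee \cite{SGL} and by Xie and Wang \cite{XW}.

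Section \ref{Sec2} introduces the controllability conditions and the control set. Section \ref{Sec3} treats the reachable and controllable sets of an arbitrary system (\ref{sys}). The cones of the homogeneous part are constructed in Section \ref{Sec4}, where they are also compared with the Floquet spaces. Section \ref{Sec5} contains the results on control sets, chain control sets, and the Poincar\'{e} sphere, and Section \ref{Sec6} discusses three planar examples.

\textbf{Notation:} Norms are Euclidean, and $\bB(r)$ is the closed ball of radius $r$ around $0$. The Grassmannian of $j$-dimensional subspaces of $\R^{d}$ is the compact space $\G_{j}$. A cone is a nonvoid set that is invariant under multiplication by nonnegative numbers; it need not be convex. We put $a:=\max_{v\in V}\Vert A(v)\Vert$.

\section{Preliminaries\label{Sec2}}

This section records how the reachable sets for fixed $v$ behave under concatenation, and it establishes existence and uniqueness of the control set.

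The sets of points that can be reached from $x$ and steered to $x$ in (\ref{sys}) are $\bR(x)$ and $\bC(x)$. The principal fundamental solution of (\ref{hom}) is $X_{v}(t,s)$. A \emph{schedule} is a measurable function $w:[0,t]\to V$, and $|w|:=t\geq0$ is its length. Put $X_{w}:=X_{w}(t,0)$ and
\[
R_{w}:=\Big\{\int_{0}^{t}X_{w}(t,s)B(w(s))u(s)ds\ \Big|\ u\in\mathcal{U}\Big\},\qquad C_{w}:=-X_{w}^{-1}R_{w}.
\]
Then $\bR(0)=\bigcup_{w}R_{w}$ and $\bC(0)=\bigcup_{w}C_{w}$. The sets $R_{w}$ are compact and convex. Fix $\theta\in(0,1]$ with $-\theta U\subset U$. Then
\begin{equation}
\alpha x\in R_{w}\quad\text{for }x\in R_{w}\text{ and }|\alpha|\leq\theta. \label{sym}
\end{equation}
We write $w^{\prime}w$ for the schedule $w$ followed by $w^{\prime}$. Variation of parameters gives
\begin{equation}
X_{w^{\prime}w}=X_{w^{\prime}}X_{w},\qquad R_{w^{\prime}w}=X_{w^{\prime}}R_{w}+R_{w^{\prime}}. \label{concat}
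\end{equation}
In particular, $R_{w^{\prime}w}$ contains both $X_{w^{\prime}}R_{w}$ and $R_{w^{\prime}}$. A set $\cM\subset\G_{j}$ is called \emph{invariant} if $X_{w}N\in\cM$ for all $N\in\cM$ and all schedules $w$.

The time reversed system has the coefficients $-A$ and $-B$. For the schedule $w(|w|-\cdot)$ it has the transition matrix $X_{w}^{-1}$ and the reachable set $C_{w}$. Thus statements on $\bR(0)$ translate into statements on $\bC(0)$.

Let $S_{t}$ be the closure of $\{X_{w}\mid|w|=t\}$, a compact set of invertible matrices. If $A(V)$ is convex, the functions $X_{v}(\cdot,0)$, $v\in\mathcal{V}$, form a compact set for locally uniform convergence, and then taking the closure is superfluous. This standard fact follows from weak$^{\ast}$ compactness and measurable selection; cf. Colonius and Kliemann \cite[Chapter 4]{CK}.

The adjoint system is
\begin{equation}
\dot{\xi}(t)=-A(v(t))^{\top}\xi(t),\quad\xi(0)=\xi_{0}, \label{adj}
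\end{equation}
with solutions $\xi(t)=X_{v}(t,0)^{-\top}\xi_{0}$. The support function $h(\eta):=\max_{u\in U}\langle\eta,u\rangle$ lies between two positive multiples of $\Vert\eta\Vert$. For a solution of (\ref{adj}) along a schedule $w$ of length $t$, pointwise maximization yields
\begin{equation}
\max_{x\in R_{w}}\langle\xi(t),x\rangle=\int_{0}^{t}h\big(B(w(s))^{\top}\xi(s)\big)ds. \label{supp}
\end{equation}

We will refer to a condition of Kalman type and to uniform controllability:

(K) No proper subspace of $\R^{d}$ contains the images of all $B(v)$ and is invariant under all $A(v)$, $v\in V$.

(UC) There are $T_{0},\delta>0$ with $\bB(\delta)\subset R_{w}$ for every schedule $w$ of length $T_{0}$.

Both conditions are preserved under time reversal, and (UC) implies (K).

\begin{remark}
\label{RemUC}Condition (UC) holds for $B\equiv I_{d}$. By (\ref{supp}) it holds if all pairs $(A(v),B(v))$ are sufficiently close to one controllable pair. It also holds for every scalar equation $y^{(d)}+a_{1}(v)y^{(d-1)}+\cdots+a_{d}(v)y=u$: interpolate the initial and final data by a polynomial $y$ and read off $u$.

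If $A$ and $B$ are affine and $V$ is convex, (UC) just says that for each $v\in\mathcal{V}$ the linear system with unconstrained $u$ is controllable on some interval $[0,t]$. Indeed, for every $v$ and every unit vector $\xi_{0}$ one of the integrals $\int_{0}^{t}B(v(s))^{\top}\xi(s)ds$, $t>0$, is then nonzero. These integrals are continuous in $(v,\xi_{0})$ for the weak$^{\ast}$ topology, so compactness and (\ref{supp}) give (UC). In \cite[Section 7]{CSS} controllability is required only for periodic $v$.
\end{remark}

A \emph{control set} is a nonvoid set $D$ which is maximal with the following two properties: every $x\in D$ is the initial point of a trajectory remaining in $D$ for $t\geq0$, and $D\subset\overline{\bR(x)}$ for every $x\in D$. Each set with these two properties lies in a control set, and control sets that intersect are equal.

In the next proposition, the first step is the argument known from \cite{SGL,XW}, and uniqueness follows by the scaling argument of \cite[Theorem 4.6]{CSS}.

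\begin{proposition}
\label{PropD}Assume (K). Then $\bR(0)$ and $\bC(0)$ are open, and $D:=\overline{\bR(0)}\cap\bC(0)$ is the only control set with nonvoid interior. The open set $\bR(0)\cap\bC(0)$ is dense in $D$.
\end{proposition}

\begin{proof}
Choose $w_{0}$ such that $W:=\operatorname{span}R_{w_{0}}$ has maximal dimension. By (\ref{concat}), $\operatorname{span}R_{ww_{0}}=X_{w}W+\operatorname{span}R_{w}$. Hence $R_{w}\subset X_{w}W$ for all $w$, that is, $\bC(0)\subset W$. The span of $\bC(0)$ is invariant under $e^{-tA(v)}$ and contains $\int_{0}^{t}e^{-sA(v)}B(v)u\,ds$ for $t\geq0$, $v\in V$, $u\in U$. Differentiating at $t=0$ and using (K), one finds $W=\R^{d}$. By convexity and (\ref{sym}), $R_{w_{0}}$ is a neighborhood of $0$. Then $R_{ww_{0}}$ is a neighborhood of $R_{w}$ for every $w$. Thus $\bR(0)$ is open, and so is $\bC(0)$. The density assertion follows.

Every $x\in D$ can be steered to the equilibrium $0$, and the trajectory stays in $D$. Hence $D$ has the two required properties. If $y$ belongs to a larger set with these properties, then $y\in\overline{\bR(0)}$ and $0\in\overline{\bR(y)}$. Since $\bC(0)$ is open, $y\in D$. So $D$ is a control set.

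Let $D^{\prime}$ be a control set and $x\in\operatorname{int}D^{\prime}$. For $\alpha\in(0,1]$ one has $\alpha U\subset U$, hence $\alpha D^{\prime}$ lies in a control set $D_{\alpha}$. For $\alpha^{\prime}$ near $\alpha$ the point $\alpha^{\prime}x$ lies in $D_{\alpha}\cap D_{\alpha^{\prime}}$. Thus $\alpha\mapsto D_{\alpha}$ is locally constant, and $D_{\alpha}=D^{\prime}$ for all $\alpha$. Since $\alpha x\in D$ for small $\alpha$, it follows that $D^{\prime}=D$.
\end{proof}

\section{The reachable and controllable sets\label{Sec3}}

In this section system (\ref{sys}) is arbitrary; in particular, (K) is not assumed. We compare two kinds of subspaces, which estimate the sets $R_{w}$ from inside and from outside.

\begin{definition}
(i) A subspace $N\in\G_{j}$ is filled by a sequence of schedules $w_{n}$ if there are $N_{n}\to N$ in $\G_{j}$ and $r_{n}\to\infty$ with $N_{n}\cap\bB(r_{n})\subset R_{w_{n}}$. It is fillable if such a sequence exists.

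(ii) A subspace $L$ is confining, with constant $M>0$, if $R_{w}\subset X_{w}L+\bB(M)$ for every schedule $w$.
\end{definition}

The subspace $\{0\}$ is fillable and $\R^{d}$ is confining. Let $k_{\bR}$ be the largest dimension of a fillable subspace, and put
\[
\cN_{\bR}:=\{N\in\G_{k_{\bR}}\mid N\text{ is fillable}\},\qquad Z_{\bR}:=\bigcup\nolimits_{N\in\cN_{\bR}}N.
\]
The same objects for the time reversed system are denoted by $k_{\bC}$, $\cN_{\bC}$, and $Z_{\bC}$. All later results rest on the following lemma.

\begin{lemma}
\label{LemKey}The set $\cN_{\bR}$ is compact and invariant, and its elements are confining with a common constant $M$.
\end{lemma}

\begin{proof}
Write $k=k_{\bR}$. A diagonal argument shows that $\cN_{\bR}$ is closed. Let $N\in\cN_{\bR}$ be filled by $w_{n}$, with $N_{n}$ and $r_{n}$ as in the definition. Fix a schedule $w$ and put $N_{n}^{\prime}:=X_{w}N_{n}$ and $r_{n}^{\prime}:=r_{n}/\Vert X_{w}^{-1}\Vert$. By (\ref{concat}),
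\begin{equation}
\big(N_{n}^{\prime}\cap\bB(r_{n}^{\prime})\big)+R_{w}\subset R_{ww_{n}}. \label{incl}
\end{equation}
Since $0\in R_{w}$, the schedules $ww_{n}$ fill $X_{w}N$. This proves invariance.

The last assertion is trivial for $k=d$, so let $k<d$. Since $\G_{k+1}$ is compact and contains no fillable subspace, there is $M_{0}>0$ such that, for all schedules $w^{\prime}$,
\begin{equation}
L\in\G_{k+1}\text{ and }L\cap\bB(r)\subset R_{w^{\prime}}\quad\text{imply}\quad r\leq M_{0}. \label{M0}
\end{equation}
Let $x\in R_{w}$, and take $n$ so large that $r_{n}^{\prime}\geq2\Vert x\Vert$. Decompose $x=y_{n}+z_{n}$ with $y_{n}\in N_{n}^{\prime}$ and $z_{n}\perp N_{n}^{\prime}$. If $z_{n}\neq0$, then $L_{n}:=N_{n}^{\prime}\oplus\R z_{n}\in\G_{k+1}$. Consider $q=y+\alpha z_{n}\in L_{n}$ with $y\in N_{n}^{\prime}$ and $\Vert q\Vert\leq\theta\Vert z_{n}\Vert$. Orthogonality gives $|\alpha|\leq\theta$ and $\Vert y\Vert\leq\Vert x\Vert$. Hence
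\[
q=(y-\alpha y_{n})+\alpha x\quad\text{with}\quad y-\alpha y_{n}\in N_{n}^{\prime}\cap\bB(2\Vert x\Vert),
\]
and $q\in R_{ww_{n}}$ by (\ref{sym}) and (\ref{incl}). Now (\ref{M0}) shows that $\theta\Vert z_{n}\Vert\leq M_{0}$, which is also true if $z_{n}=0$. Letting $n\to\infty$ we obtain $\dist(x,X_{w}N)\leq M:=M_{0}/\theta$. This constant does not depend on $N$, $w$, or $x$.
\end{proof}

\begin{lemma}
\label{LemAlign}Let $N$ be filled by $w_{n}$, and let $L_{n}\in\G_{j}$ be confining with a common constant $M$. Then $j\geq\dim N$. If $j=\dim N$, then $X_{w_{n}}L_{n}\to N$.
\end{lemma}

\begin{proof}
A unit vector $y\in N$ is the limit of unit vectors $y_{n}\in N_{n}$. From $r_{n}y_{n}\in R_{w_{n}}\subset X_{w_{n}}L_{n}+\bB(M)$ one gets $\dist(y_{n},X_{w_{n}}L_{n})\leq M/r_{n}\to0$. Hence every limit point of $X_{w_{n}}L_{n}$ in $\G_{j}$ contains $N$.
\end{proof}

The two lemmas yield the structure of the reachable set.

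\begin{theorem}
\label{ThmR}For every system (\ref{sys}) the following holds.

(i) The set $Z_{\bR}$ is a closed cone, and there is $M>0$ with
\[
Z_{\bR}\subset\overline{\bR(0)}\subset Z_{\bR}+\bB(M).
\]

(ii) The number $k_{\bR}$ is the smallest dimension of a confining subspace.

(iii) If $L\in\G_{k_{\bR}}$ is confining, the closure of $\{X_{w}L\mid w\text{ a schedule}\}$ contains $\cN_{\bR}$. For $L\in\cN_{\bR}$ it equals $\cN_{\bR}$. Thus $\cN_{\bR}$ is a compact invariant control set of the system induced by (\ref{hom}) on $\G_{k_{\bR}}$.

(iv) The elements of $\cN_{\bR}$ have a common complementary subspace $F$. The number $k_{\bR}$ is both the largest dimension of a subspace contained in $\overline{\bR(0)}$ and the smallest codimension of a subspace having bounded intersection with $\overline{\bR(0)}$.

The analogous assertions, with time reversed, hold for $\bC(0)$, $k_{\bC}$, $\cN_{\bC}$, and $Z_{\bC}$.
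\end{theorem}

\begin{proof}
(i) The cone $Z_{\bR}$ is closed since $\cN_{\bR}$ is compact, and every fillable subspace lies in $\overline{\bR(0)}$. For $N\in\cN_{\bR}$ and all $w$, Lemma \ref{LemKey} gives $R_{w}\subset X_{w}N+\bB(M)\subset Z_{\bR}+\bB(M)$. The last set is closed.

Assertions (ii) and (iii) follow from Lemma \ref{LemKey} and from Lemma \ref{LemAlign} applied to a constant sequence $L_{n}=L$.

(iv) Let $N\in\cN_{\bR}$ be filled by $w_{n}$. By the two lemmas, $X_{w_{n}}L\to N$ uniformly for $L\in\cN_{\bR}$. Hence there is $n$ such that all $X_{w_{n}}L$, $L\in\cN_{\bR}$, are complementary to $N^{\perp}$. Put $F:=X_{w_{n}}^{-1}N^{\perp}$. Since $F\cap Z_{\bR}=\{0\}$, there is $\varepsilon>0$ with $\dist(x,Z_{\bR})\geq\varepsilon\Vert x\Vert$ on $F$. So $F\cap\overline{\bR(0)}$ is bounded by (i). Finally, a subspace of dimension greater than $k_{\bR}$ contains a line in $F$, and a subspace of codimension less than $k_{\bR}$ contains a line in $N\subset\overline{\bR(0)}$.
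\end{proof}

\begin{remark}
The common complement in (iv) is reminiscent of the flag type of a semigroup with nonvoid interior in a semisimple Lie group; cf. San Martin and Tonelli \cite{ST}. Here nothing is assumed about the semigroup of the matrices $X_{w}$.
\end{remark}

We also need that the subspaces in $\cN_{\bR}$ can be continued backward within $\cN_{\bR}$.

\begin{lemma}
\label{LemBack}For $N\in\cN_{\bR}$ and $t\geq0$ there are $g\in S_{t}$ and $N^{\prime}\in\cN_{\bR}$ with $gN^{\prime}=N$.
\end{lemma}

\begin{proof}
Take a schedule $w$ of length $t$. By Theorem \ref{ThmR}(iii) there are $w_{n}$ with $X_{w_{n}w}N\to N$. Let $w_{n}^{\prime}$ be the final piece of $w_{n}w$ of length $t$. By invariance, $X_{w_{n}w}N=X_{w_{n}^{\prime}}L_{n}$ with $L_{n}\in\cN_{\bR}$. Now pass to a subsequence along which $X_{w_{n}^{\prime}}$ and $L_{n}$ converge.
\end{proof}

System (\ref{sys}) is \emph{completely controllable} if $\bR(x)=\R^{d}$ for all $x$. This is equivalent to $\bR(0)=\bC(0)=\R^{d}$. For a nontrivial solution of (\ref{adj}) and $t\in\R$ put
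\[
\Gamma(t;\xi_{0},v):=\frac{1}{\Vert\xi(t)\Vert}\int_{0}^{t}\Vert B(v(s))^{\top}\xi(s)\Vert ds.
\]

\begin{theorem}
\label{ThmTest}For every system (\ref{sys}) the following are equivalent:

(i) $\bR(0)=\R^{d}$;\quad(ii) $\overline{\bR(0)}=\R^{d}$;\quad(iii) $k_{\bR}=d$;

(iv) for every $\xi_{0}\neq0$ the function $(t,v)\mapsto\Gamma(t;\xi_{0},v)$ is unbounded above.

The system is completely controllable if and only if, for every $\xi_{0}\neq0$, this function on $\R\times\mathcal{V}$ is unbounded above and below. In this case there is a single $v\in\mathcal{V}$ for which every state, at every initial time, can be steered to every other state by some $u\in\mathcal{U}$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Theorem \ref{ThmR}(iv). Condition (iii) says that every ball lies in some $R_{w}$, so it implies (i). A subspace containing a confining subspace is confining. Hence, by Theorem \ref{ThmR}(ii), $k_{\bR}<d$ holds if and only if some hyperplane $\xi_{0}^{\perp}$ is confining. For $|w|=t$ the distance of $x$ from $X_{w}\xi_{0}^{\perp}$ is $|\langle\xi(t),x\rangle|/\Vert\xi(t)\Vert$. Thus (\ref{supp}), applied to $\pm\xi_{0}$, shows that $\xi_{0}^{\perp}$ is confining if and only if $\Gamma(\cdot;\xi_{0},\cdot)$ is bounded above. So (iii) and (iv) are equivalent. Time reversal gives the criterion for $\bC(0)=\R^{d}$, in terms of $t\leq0$.

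Suppose that $k_{\bR}=k_{\bC}=d$. Choose $v$ arbitrarily up to time $t_{0}:=0$. If $v$ is defined up to time $t_{n}\geq n$, choose schedules with $\bB(ne^{a(t_{n}+n)})\subset C_{w}$, $\bB(n)\subset R_{w^{\prime}}$, and $|w^{\prime}|\geq1$. Continue $v$ by $w^{\prime}w$ up to time $t_{n+1}:=t_{n}+|w^{\prime}w|$. Given an initial time $\tau$ and states $x,y$, take $n\geq\max(|\tau|,\Vert x\Vert,\Vert y\Vert)$. With $u=0$ the solution starting in $x$ lies in $C_{w}$ at time $t_{n}$. It can then be steered to $0$, and from there to $y$ at time $t_{n+1}$.
\end{proof}

Note the order of the quantifiers in this theorem. If no $R_{w}$ contains a large ball, separation provides an obstructing covector for each schedule separately. The theorem provides one initial covector $\xi_{0}$ which obstructs all schedules.

\section{The spectral cones of the homogeneous part\label{Sec4}}

We now turn to the bilinear system (\ref{hom}) alone and construct the cones which generalize the spectral subspaces of a matrix.

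\begin{definition}
(i) A nonvoid compact invariant set $\cM\subset\G_{j}$ is normally stable if there are $c\geq1$ and $\gamma>0$ such that, for all $N\in\cM$, $x\in\R^{d}$, and all schedules $w$,
\begin{equation}
\dist(X_{w}x,X_{w}N)\leq ce^{-\gamma|w|}\dist(x,N). \label{ns}
\end{equation}

(ii) A closed cone $Z$ is exponentially attracting if there are $c\geq1$ and $\gamma>0$ with $\dist(X_{w}x,Z)\leq ce^{-\gamma|w|}\dist(x,Z)$ for all $x$ and $w$.
\end{definition}

The set $\G_{d}$ is normally stable, and the union of the subspaces in a normally stable set is an exponentially attracting cone. Condition (\ref{ns}) concerns only the quotients $\R^{d}/N$. Solutions inside $N$ may decay at a faster rate, so $\cM$ need not be an attractor in $\G_{j}$. The adjoint of the induced map $\R^{d}/N\to\R^{d}/X_{w}N$ is $X_{w}^{\top}:(X_{w}N)^{\perp}\to N^{\perp}$. Hence (\ref{ns}) is equivalent to
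\begin{equation}
\Vert\xi_{0}\Vert\leq ce^{-\gamma t}\Vert g^{-\top}\xi_{0}\Vert\quad\text{for all }N\in\cM,\ \xi_{0}\perp N,\ t\geq0,\ g\in S_{t}. \label{nsdual}
\end{equation}

\begin{lemma}
\label{LemForce}For an exponentially attracting closed cone $Z$ there are $c^{\prime},\gamma^{\prime}>0$ such that every solution of $\dot{x}=A(v(t))x+f(t)$ with $v\in\mathcal{V}$ and $\Vert f\Vert_{\infty}\leq\beta$ satisfies
\[
\dist(x(t),Z)\leq c^{\prime}e^{-\gamma^{\prime}t}\dist(x(0),Z)+c^{\prime}\beta,\quad t\geq0.
\]
\end{lemma}

\begin{proof}
Put $\Delta(t):=\dist(x(t),Z)$ and choose $\tau$ with $ce^{-\gamma\tau}\leq1/2$. On an interval of length $\tau$ the solution differs by at most $\beta_{1}:=\beta\tau e^{a\tau}$ from the solution of (\ref{hom}) with the same initial value. Thus $\Delta((n+1)\tau)\leq\Delta(n\tau)/2+\beta_{1}$. It follows that $\Delta(t)\leq c(2^{-n}\Delta(0)+2\beta_{1})+\beta_{1}$ for $t\in[n\tau,(n+1)\tau]$.
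\end{proof}

\begin{theorem}
\label{ThmCone}For an arbitrary system (\ref{hom}) let $k^{+}$ be the least $j$ such that $\G_{j}$ contains a normally stable set.

(i) There is a normally stable set $\cN^{+}\subset\G_{k^{+}}$ which is contained in every normally stable subset of $\G_{k^{+}}$. The cone $Z^{+}:=\bigcup_{N\in\cN^{+}}N$ is exponentially attracting and is contained in every exponentially attracting closed cone.

(ii) Every system (\ref{sys}) with this homogeneous part satisfies $k_{\bR}\leq k^{+}$ and $Z_{\bR}\subset Z^{+}$. If (UC) holds, then $k_{\bR}=k^{+}$, $\cN_{\bR}=\cN^{+}$, and $Z_{\bR}=Z^{+}$.
\end{theorem}

\begin{proof}
Consider any system (\ref{sys}) with homogeneous part (\ref{hom}), and let $\beta$ be a bound for $\Vert B(v)u\Vert$. Let $\cM$ be normally stable, $N\in\cM$, and $|w|=t$. Apply (\ref{ns}) to the subspaces $X_{w}(s,0)N\in\cM$ and to the piece of $w$ on $[s,t]$. Since $\dist(\cdot,X_{w}N)$ is a seminorm, every $x\in R_{w}$ satisfies
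\[
\dist(x,X_{w}N)\leq\int_{0}^{t}ce^{-\gamma(t-s)}\beta\,ds\leq c\beta/\gamma.
\]
So the elements of a normally stable set are confining, and $k_{\bR}\leq k^{+}$ by Theorem \ref{ThmR}(ii). If $Z$ is an exponentially attracting closed cone, Lemma \ref{LemForce} gives $Z_{\bR}\subset\overline{\bR(0)}\subset Z+\bB(c^{\prime}\beta)$. Scaling shows that $Z_{\bR}\subset Z$.

\textbf{Claim.} Under (UC) the set $\cN_{\bR}$ is normally stable.

We use an argument of the type introduced by Datko \cite{Dat}. Let $N\in\cN_{\bR}$, $\xi_{0}\perp N$, and $v\in\mathcal{V}$, and let $\xi$ solve (\ref{adj}). The function
\[
H(t):=\int_{0}^{t}h\big(B(v(s))^{\top}\xi(s)\big)ds,\quad t\geq0,
\]
is nondecreasing. Since $\xi(t)\perp X_{v}(t,0)N$, Lemma \ref{LemKey} and (\ref{supp}) yield $H(t)\leq M\Vert\xi(t)\Vert$. For $t\geq T_{0}$, apply (\ref{supp}) and (UC) to the piece of $v$ on $[t-T_{0},t]$. This gives
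\[
H(t)-H(t-T_{0})\geq\delta\Vert\xi(t)\Vert\geq\frac{\delta}{M}H(t)\geq\frac{\delta}{M}H(t-T_{0}).
\]
In particular, $H(T_{0})\geq\delta e^{-aT_{0}}\Vert\xi_{0}\Vert$. For $n\geq1$ and $t\geq nT_{0}$ it follows that
\[
M\Vert\xi(t)\Vert\geq H(nT_{0})\geq(1+\delta/M)^{n-1}\delta e^{-aT_{0}}\Vert\xi_{0}\Vert.
\]
Together with $\Vert\xi(t)\Vert\geq e^{-aT_{0}}\Vert\xi_{0}\Vert$ on $[0,T_{0}]$, this proves (\ref{nsdual}) with $\gamma=T_{0}^{-1}\log(1+\delta/M)$, and hence the claim.

Under (UC) we therefore have $k_{\bR}=k^{+}$, and $Z_{\bR}$ is the smallest exponentially attracting closed cone. If $\cM\subset\G_{k^{+}}$ is normally stable, it is closed and invariant and its elements are confining. So $\cN_{\bR}\subset\cM$ by Theorem \ref{ThmR}(iii). Thus $\cN_{\bR}$ has the properties stated in (i), and these determine it uniquely. Since (UC) holds for $B\equiv I_{d}$ and $U=\bB(1)$, assertion (i) is true for every system (\ref{hom}), and (ii) follows.
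\end{proof}

In particular, Theorem \ref{ThmR}(iii) and Lemma \ref{LemBack} apply to $\cN^{+}$. The time reversed system yields $k^{-}$, $\cN^{-}$, and $Z^{-}$. We call $Z^{+}$, $Z^{-}$, and $Z^{0}:=Z^{+}\cap Z^{-}$ the \emph{center-unstable}, the \emph{center-stable}, and the \emph{center cone}. For constant $A$ they are the usual subspaces. From now on the constants $c,\gamma$ in (\ref{ns}) and $c^{\prime},\gamma^{\prime}$ in Lemma \ref{LemForce} are chosen to work for both time directions.

The next theorem shows that the two families are always in general position.

\begin{theorem}
\label{ThmTrans}For every system (\ref{hom}) one has $N^{+}+N^{-}=\R^{d}$ for all $N^{+}\in\cN^{+}$ and $N^{-}\in\cN^{-}$. Hence $k^{0}:=k^{+}+k^{-}-d\geq0$, and $Z^{0}$ is the union of the compact family of $k^{0}$-dimensional subspaces $N^{+}\cap N^{-}$. There is $c_{1}>0$ such that, for all $x\in\R^{d}$ and $N^{\pm}\in\cN^{\pm}$,
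\begin{align}
\dist(x,N^{+}\cap N^{-})&\leq c_{1}\big(\dist(x,N^{+})+\dist(x,N^{-})\big),\label{angle}\\
\dist(x,Z^{0})&\leq c_{1}\big(\dist(x,Z^{+})+\dist(x,Z^{-})\big).\label{angleZ}
\end{align}
\end{theorem}

\begin{proof}
Let $\xi$ be orthogonal to $N^{+}$ and $N^{-}$, and choose $t$ with $ce^{-\gamma t}<1$. By Lemma \ref{LemBack}, $N^{+}=gN^{\prime}$ with $g\in S_{t}$ and $N^{\prime}\in\cN^{+}$. Then $g^{\top}\xi\perp N^{\prime}$, and (\ref{nsdual}) gives $\Vert g^{\top}\xi\Vert\leq ce^{-\gamma t}\Vert\xi\Vert$. On the other hand, $g^{-1}$ belongs to the set $S_{t}$ of the time reversed system, and $\xi\perp N^{-}$. So (\ref{nsdual}) for $\cN^{-}$ gives $\Vert\xi\Vert\leq ce^{-\gamma t}\Vert g^{\top}\xi\Vert$. The two inequalities imply $\xi=0$.

Let $Q^{\pm}$ be the orthogonal projections onto $(N^{\pm})^{\perp}$. The positive semidefinite matrix $Q^{+}+Q^{-}$ has kernel $N^{+}\cap N^{-}$, so its rank is constant on the compact set $\cN^{+}\times\cN^{-}$. Hence its kernel varies continuously, and its positive eigenvalues are bounded below by some $c_{1}^{-2}>0$. Its quadratic form is $\dist(x,N^{+})^{2}+\dist(x,N^{-})^{2}$, which proves (\ref{angle}). For (\ref{angleZ}) choose $N^{\pm}$ nearest to $x$.
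\end{proof}

Next we relate the cones to Floquet theory. For periodic $v\in\mathcal{V}$ let $E^{+,0}(v)$, $E^{-,0}(v)$, and $E^{0}(v)$ be the sums of the Floquet spaces of (\ref{hom}) at phase $0$ for the nonnegative, the nonpositive, and the zero Floquet exponents, resp.

\begin{proposition}
\label{PropFl}(i) For every periodic $v\in\mathcal{V}$ one has $E^{\pm,0}(v)\subset Z^{\pm}$ and $E^{0}(v)\subset Z^{0}$.

(ii) Those $N\in\cN^{+}$ which are invariant under the monodromy matrix of some periodic $v$ are dense in $\cN^{+}$, and each of them contains the corresponding space $E^{+,0}(v)$. The analogous assertion holds for $\cN^{-}$.
\end{proposition}

\begin{proof}
(i) For $x\in E^{+,0}(v)$ the norm of $X_{v}(-t,0)x$ grows at most polynomially as $t\to\infty$. Hence $\dist(x,Z^{+})\leq ce^{-\gamma t}\Vert X_{v}(-t,0)x\Vert\to0$. Time reversal gives the other inclusions.

(ii) We use a familiar argument with proximal elements; cf. Benoist \cite{Ben}. Assume $k:=k^{+}\geq1$, the case $k=0$ being trivial. Represent $L\in\G_{k}$ by a decomposable unit vector $\hat{L}\in\bigwedge^{k}\R^{d}$. Let $Y$ be the span of all $\hat{L}$ with $L\in\cN^{+}$, and let $G_{w}$ be the restriction of $\bigwedge^{k}X_{w}$ to the invariant subspace $Y$.

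Let $N\in\cN^{+}$ be filled by $w_{n}$ for $B\equiv I_{d}$. We may assume $G_{w_{n}}/\Vert G_{w_{n}}\Vert\to\Pi\neq0$. By Lemma \ref{LemAlign}, $\Pi\hat{L}\in\R\hat{N}$ for all $L\in\cN^{+}$, so $\Pi$ has image $\R\hat{N}$. By Theorem \ref{ThmR}(iii) the vectors $G_{w}\hat{N}$ with $|w|>0$ span $Y$. Hence $\Pi G_{w}\hat{N}\neq0$ for one such $w$. Then $\Pi G_{w}$ has rank one, and $\hat{N}$ is an eigenvector for a nonzero eigenvalue.

By continuity of spectral projections, $G_{w_{n}w}$ has for large $n$ a simple real eigenvalue of strictly largest modulus. Its eigenline $\ell_{n}$ tends to $\R\hat{N}$, and $\hat{N}$ has a nonzero component in $\ell_{n}$. So $\ell_{n}$ is the limit of the lines $\R G_{w_{n}w}^{j}\hat{N}$ for $j\to\infty$. Since $\cN^{+}$ is compact and invariant, $\ell_{n}=\R\hat{L}_{n}$ with $L_{n}\in\cN^{+}$. Then $X_{w_{n}w}L_{n}=L_{n}$ and $L_{n}\to N$, which proves density.

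If a monodromy matrix leaves $N\in\cN^{+}$ invariant, then by (\ref{ns}) the induced map on $\R^{d}/N$ has spectral radius less than $1$. Thus $E^{+,0}(v)\subset N$.
\end{proof}

\section{Control sets and the Poincar\'{e} sphere\label{Sec5}}

Here the preceding sections are combined in order to describe the control set, the chain control set, and their boundaries at infinity.

We call (\ref{hom}) \emph{uniformly hyperbolic} if it has an exponential dichotomy on $\R$ for every $v\in\mathcal{V}$, with constants independent of $v$. The following theorem is the main result.

\begin{theorem}
\label{ThmD}Assume that (\ref{sys}) satisfies (UC), and let $D$ be its unique control set with nonvoid interior.

(i) There is $M>0$ such that the cones of the homogeneous part (\ref{hom}) satisfy
\begin{gather*}
Z^{+}\subset\bR(0)\subset Z^{+}+\bB(M),\qquad Z^{-}\subset\bC(0)\subset Z^{-}+\bB(M),\\
Z^{0}\subset\operatorname{int}D\subset D\subset Z^{0}+\bB(M).
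\end{gather*}

(ii) The set $D$ is bounded if and only if $k^{0}=0$, and this holds if and only if (\ref{hom}) is uniformly hyperbolic.

(iii) The system is completely controllable if and only if $D=\R^{d}$, and this holds if and only if $k^{0}=d$.
\end{theorem}

\begin{proof}
(i) Theorems \ref{ThmR} and \ref{ThmCone} give $Z^{+}\subset\overline{\bR(0)}\subset Z^{+}+\bB(M)$. Let $z\in Z^{+}$. By Lemma \ref{LemBack}, $z=gz^{\prime}$ with $g\in S_{T_{0}}$ and $z^{\prime}\in Z^{+}\subset\overline{\bR(0)}$. Hence there are $x\in\bR(0)$ and a schedule $w$ of length $T_{0}$ with $\Vert z-X_{w}x\Vert\leq\delta$. By (UC), $z\in X_{w}x+R_{w}\subset\bR(0)$. Time reversal gives the inclusions for $\bC(0)$. Proposition \ref{PropD} now shows that $Z^{0}\subset\bR(0)\cap\bC(0)\subset\operatorname{int}D$. By (\ref{angleZ}) one has $D\subset Z^{0}+\bB(2c_{1}M)$, and it remains to enlarge $M$.

(ii) The first equivalence follows from (i). Let $k^{0}=0$ and $v\in\mathcal{V}$. The compact sets $X_{v}(0,-t)\cN^{+}$ decrease with $t\geq0$. For $N^{+}$ in their intersection, $N^{+}(t):=X_{v}(t,0)N^{+}$ lies in $\cN^{+}$ for all $t\in\R$. In the same way one finds $N^{-}(t)=X_{v}(t,0)N^{-}\in\cN^{-}$ for all $t\in\R$. By Theorem \ref{ThmTrans}, $\R^{d}=N^{+}(t)\oplus N^{-}(t)$. Let $x=x^{+}+x^{-}$ with $x^{\pm}\in N^{\pm}(s)$. For $t\geq s$, (\ref{angle}) and (\ref{ns}) give
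\[
\Vert X_{v}(t,s)x^{-}\Vert\leq c_{1}\dist(X_{v}(t,s)x,N^{+}(t))\leq c_{1}ce^{-\gamma(t-s)}\Vert x\Vert.
\]
The analogous estimate holds for $x^{+}$ and $t\leq s$. This is the required dichotomy.

Conversely, suppose that (\ref{hom}) is uniformly hyperbolic. Every point of $\bR(0)\cap\bC(0)$ lies on a solution of (\ref{sys}) that vanishes outside a compact time interval. This is the unique bounded solution for the given controls. By Green's formula its norm is at most a fixed multiple of $\max\Vert B(v)u\Vert$; cf. Coppel \cite{Cop}. Since $\bR(0)\cap\bC(0)$ is dense in $D$, the set $D$ is bounded.

(iii) By Theorems \ref{ThmTest} and \ref{ThmCone}(ii), each of the three conditions is equivalent to $k^{+}=k^{-}=d$.
\end{proof}

Under (UC), complete controllability therefore depends only on the homogeneous part. For convex $A(V)$ the condition takes the following form, which replaces the classical condition on the real parts of the eigenvalues.

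\begin{corollary}
\label{CorSpec}Assume (UC) and let $A(V)$ be convex. Then $\bR(0)=\R^{d}$ if and only if every closed cone $\Xi\neq\{0\}$ that is forward invariant under all solutions of $\dot{\xi}=-A(v)^{\top}\xi$, $v\in\mathcal{V}$, contains a nontrivial solution bounded on $[0,\infty)$. The same condition for $\dot{\xi}=A(v)^{\top}\xi$ characterizes $\bC(0)=\R^{d}$.
\end{corollary}

\begin{proof}
If $k^{+}<d$, then $\Xi:=\bigcup_{N\in\cN^{+}}N^{\perp}$ is such a cone, and by (\ref{nsdual}) all nontrivial solutions in it grow exponentially.

Conversely, suppose that a cone $\Xi$ as in the statement contains no nontrivial bounded solution. The solutions starting in unit vectors of $\Xi$ form a compact set. Hence there is $\tau>0$ such that each of them has norm greater than $2$ at some time in $[0,\tau]$. Iteration gives $\Vert\xi(t)\Vert\geq2^{t/\tau-1}e^{-a\tau}\Vert\xi_{0}\Vert$ for $\xi_{0}\in\Xi$ and $t\geq0$. So $\{\xi_{0}^{\perp}\mid0\neq\xi_{0}\in\Xi\}\subset\G_{d-1}$ is normally stable, and $k^{+}<d$. The last assertion follows by time reversal.
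\end{proof}

\begin{remark}
If (\ref{hom}) is controllable on projective space, each of the cones $Z^{\pm}$ equals $\{0\}$ or $\R^{d}$. Under (UC), system (\ref{sys}) is then completely controllable unless (\ref{hom}) is uniformly exponentially stable in forward or in backward time. This includes marginally stable systems (\ref{hom}). These are not controllable on $\R^{d}\setminus\{0\}$, so \cite[Theorem 2]{JS} does not apply to them.
\end{remark}

For chains no controllability assumption is needed. A controlled $(\varepsilon,T)$-chain from $x_{0}$ to $x_{n}$, $n\geq1$, consists of points $x_{0},\ldots,x_{n}\in\R^{d}$ such that each $x_{i}$, $i<n$, can be steered into $x_{i+1}+\bB(\varepsilon)$ in some time $t_{i}\geq T$. A \emph{chain control set} is a nonvoid set which is maximal with the following two properties: each of its points lies on a trajectory contained in the set for all $t\in\R$, and any two of its points are joined by controlled $(\varepsilon,T)$-chains for all $\varepsilon,T>0$.

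The first part of the next theorem covers all affine systems with homogeneous part (\ref{hom}). For constant $B$ and affine $A$, the uniqueness in the second part is \cite[Theorem 29]{CS}.

\begin{theorem}
\label{ThmE}(i) There is $c_{2}>0$, depending only on (\ref{hom}), with the following property. If $b:V\times U\to\R^{d}$ is continuous and $\Vert b\Vert\leq\beta$, then all control sets and all chain control sets of $\dot{x}=A(v)x+b(v,u)$ lie in $Z^{0}+\bB(c_{2}\beta)$.

(ii) Let $A(V)$ be convex and $B$ arbitrary. Then (\ref{sys}) has a unique chain control set $E$, and with $\beta:=\max\Vert B(v)u\Vert$ one has
\[
Z^{0}\subset E\subset Z^{0}+\bB(c_{2}\beta).
\]
In particular, $Z^{0}$ is the chain control set of the bilinear system (\ref{hom}) in $\R^{d}$.
\end{theorem}

\begin{proof}
(i) A point $x$ of a control set or of a chain control set is joined to itself by a controlled $(\varepsilon,T)$-chain for all $\varepsilon,T>0$. Choose $T$ with $c^{\prime}e^{-\gamma^{\prime}T}\leq1/2$. Lemma \ref{LemForce}, applied in both time directions, gives
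\begin{align*}
\dist(x_{i+1},Z^{+})&\leq\tfrac{1}{2}\dist(x_{i},Z^{+})+c^{\prime}\beta+\varepsilon,\\
\dist(x_{i},Z^{-})&\leq\tfrac{1}{2}\dist(x_{i+1},Z^{-})+c^{\prime}\beta+\varepsilon.
\end{align*}
Take the maximum over the closed chain and let $\varepsilon\to0$. This yields $\dist(x,Z^{\pm})\leq2c^{\prime}\beta$. By (\ref{angleZ}) the assertion holds with $c_{2}:=4c_{1}c^{\prime}$.

(ii) We show that $Z^{0}$ has the two defining properties with $u=0$. Let $z\in N^{+}\cap N^{-}$. Since $A(V)$ is convex, every element of $S_{1}$ is of the form $X_{w}$. Repeated use of Lemma \ref{LemBack} therefore gives $v$ on $(-\infty,0]$ with $X_{v}(t,0)N^{+}\in\cN^{+}$ for $t\leq0$. Likewise there is $v$ on $(0,\infty)$ with $X_{v}(t,0)N^{-}\in\cN^{-}$ for $t\geq0$. By invariance both relations hold for all $t\in\R$. Thus $X_{v}(t,0)z\in Z^{0}$ for all $t$.

Given $\varepsilon,T>0$, apply Theorem \ref{ThmD}(i) to $\dot{x}=A(v)x+u$ with control range $\bB(\eta)$, where $\eta Te^{aT}\leq\varepsilon$. Any two points of $Z^{0}$ are joined by a trajectory of this system through the origin. By resting at the origin we can make its duration a positive multiple of $T$. Its values at the multiples of $T$ form a controlled $(\varepsilon,T)$-chain of (\ref{hom}).

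Finally, let $x$ lie in any set with the two defining properties. By scaling, every $\alpha x$ with $\alpha\in[0,1]$ lies on a closed $(\varepsilon/2,T)$-chain. Changing its last point gives an $(\varepsilon,T)$-chain from $\alpha x$ to $\alpha^{\prime}x$ whenever $|\alpha-\alpha^{\prime}|\Vert x\Vert\leq\varepsilon/2$. So $x$ and $0$ are joined by chains in both directions. Hence the union $E$ of all sets with the two properties again has these properties, and it is the only chain control set. It contains $Z^{0}$, and (i) gives the other inclusion. For the last assertion take $B=0$.
\end{proof}

As in \cite[Section 5]{CSS}, the map $e_{P}(x):=(x,1)/\Vert(x,1)\Vert$ identifies $\R^{d}$ with the open upper hemisphere of the Poincar\'{e} sphere $\mathbb{S}^{d}$. With the equator $\mathbb{S}^{d,0}=\mathbb{S}^{d-1}\times\{0\}$, the \emph{boundary at infinity} of $Y\subset\R^{d}$ is $\partial_{\infty}Y:=\overline{e_{P}(Y)}\cap\mathbb{S}^{d,0}$. For a cone $Z$ write $\mathbb{S}Z:=\{(z,0)\mid z\in Z,\ \Vert z\Vert=1\}$. We obtain the analogue of \cite[Theorem 5.3]{CSS} for quasi-affine systems.

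\begin{theorem}
\label{ThmP}(i) Every system (\ref{sys}) satisfies $\partial_{\infty}\bR(0)=\mathbb{S}Z_{\bR}$ and $\partial_{\infty}\bC(0)=\mathbb{S}Z_{\bC}$.

(ii) Under (UC) one has
\[
\partial_{\infty}\bR(0)=\mathbb{S}Z^{+},\qquad\partial_{\infty}\bC(0)=\mathbb{S}Z^{-},\qquad\partial_{\infty}D=\mathbb{S}Z^{0}.
\]
Thus $\partial_{\infty}D$ is void or a union of great spheres of dimension $k^{0}-1$, and it depends only on the homogeneous part.

(iii) If $A(V)$ is convex, then $\partial_{\infty}E=\mathbb{S}Z^{0}$ for arbitrary $B$.
\end{theorem}

\begin{proof}
A point $(z,0)$ lies in $\partial_{\infty}Y$ if and only if there are $x_{n}\in Y$ with $\Vert x_{n}\Vert\to\infty$ and $x_{n}/\Vert x_{n}\Vert\to z$. Hence $\partial_{\infty}Y$ does not change when $Y$ is replaced by $\overline{Y}$ or by $Y+\bB(M)$, and $\partial_{\infty}Z=\mathbb{S}Z$ for a closed cone $Z$. Now apply Theorems \ref{ThmR}, \ref{ThmD}, and \ref{ThmE}.
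\end{proof}

\section{Examples\label{Sec6}}

In the first example the center cone is computed explicitly, including at the parameter value where it changes discontinuously.

\begin{example}
\label{ExOsc}Consider the oscillator
\[
\ddot{y}+2\dot{y}+v(t)y=u(t),\quad u(t)\in[-1,1],\ v(t)\in[-3,\rho],\quad\rho>0.
\]
By Remark \ref{RemUC}, condition (UC) holds. The matrix $A(\rho)$ is stable and $A(-3)$ has the eigenvalue $1$. So Proposition \ref{PropFl}(i) gives $Z^{-}=\R^{2}$ and $Z^{0}=Z^{+}\neq\{0\}$. Under the homogeneous part, the slope $s$ of a line $\dot{y}=sy$ and the deviation $\zeta:=\dot{y}-sy$ of an arbitrary solution from this line satisfy
\[
\dot{s}=-s^{2}-2s-v,\qquad\dot{\zeta}=-(2+s)\zeta.
\]

Let $\rho\leq1$. The interval $J:=[-1+\sqrt{1-\rho},1]$ is forward invariant, and $2+s\geq1$ on $J$. Thus the lines with slopes in $J$ form a normally stable set. Every $s_{0}\in J$ attracts all of $J$ under the constant control $v=-s_{0}^{2}-2s_{0}$, so this set is $\cN^{+}$. By Theorem \ref{ThmD}, the control set contains the double sector
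\[
Z^{0}=\{(y,sy)\mid y\in\R,\ s\in J\}
\]
and lies within bounded distance of it. For $\rho>1$ the eigenvalues of $A(\rho)$ are not real. Then invariance forces $Z^{+}=\R^{2}$, and the system is completely controllable.

For $\rho=1$ the matrix $A(1)$ is similar to a Jordan block. Hence the projective line is a single chain control set of the projectivized homogeneous part, and the Selgrade decomposition is trivial. Nevertheless, $\partial_{\infty}D=\partial_{\infty}E$ consists only of the two quarter circles given by $|\dot{y}|\leq|y|$.
\end{example}

The second example shows that the center cone can be much larger than the union of the center Floquet spaces.

\begin{example}
\label{ExDiag}Let
\[
\dot{x}_{1}=(v-1)x_{1}+u_{1},\quad\dot{x}_{2}=-(v+1)x_{2}+u_{2},\quad u(t)\in[-1,1]^{2},\ v(t)\in[-\rho,\rho].
\]
Here (UC) holds, and $Z^{-}=\R^{2}$ since $A(0)$ is stable. For $\rho<1$ one has $Z^{+}=\{0\}$, and $D$ is bounded. Let $\rho\geq1$. The control $v\equiv1$ shows that the $x_{1}$-axis lies in $Z^{+}$. If $k^{+}=1$, this axis would belong to $\cN^{+}$, but it violates (\ref{ns}) for $v\equiv-1$. Hence $Z^{0}=\R^{2}$, and the system is completely controllable.

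On the other hand, a periodic $v$ with mean value $\bar{v}$ has the Floquet exponents $-1\pm\bar{v}$, so $E^{+,0}(v)$ is trivial or a coordinate axis. No periodic $v$ yields a linear system that is completely controllable with $u\in\mathcal{U}$. Therefore the control $v$ in Theorem \ref{ThmTest} cannot be chosen periodic.
\end{example}

The last example shows that (UC) cannot be replaced by (K) in the description of $D$, even if $Z^{0}$ is replaced by $Z_{\bR}\cap Z_{\bC}$. We leave open whether controllability for all periodic $v$ would suffice.

\begin{example}
Let
\[
\dot{x}_{1}=v_{2}x_{2},\quad\dot{x}_{2}=v_{1}x_{2}+v_{2}(x_{1}+u),\quad u(t),v_{1}(t)\in[-1,1],\ v_{2}(t)\in[0,1].
\]
For $v\equiv(0,1)$ this is a controllable linear system, so (K) holds. Its unstable line $\R(1,1)$ lies in $\bR(0)$ and its stable line $\R(1,-1)$ lies in $\bC(0)$. With $u=0$, the first line converges to the $x_{1}$-axis in forward time under $v\equiv(-1,0)$. The second does so in backward time under $v\equiv(1,0)$. Hence the $x_{1}$-axis is contained in $Z_{\bR}\cap Z_{\bC}\subset Z^{0}$.

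For $x_{1}\geq1$ one has $\dot{x}_{2}\geq v_{1}x_{2}$. It follows that $\{x_{1}>1,\ x_{2}\geq0\}$ is forward invariant and $\{x_{1}>1,\ x_{2}\leq0\}$ is backward invariant. So neither set meets $\bR(0)\cap\bC(0)$. By the symmetry $(x,u)\mapsto(-x,-u)$ and Proposition \ref{PropD}, $D\subset\{|x_{1}|\leq1\}$. Thus the directions of the $x_{1}$-axis do not belong to $\partial_{\infty}D$.
\end{example}

\end{document}
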